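# Sharp Dynamic Accuracies for the Contracting Proximal Tensor Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately one has to solve the subproblems in the accelerated tensor scheme of Doikov and Nesterov (2020a). The scheme of order $p\ge1$ applies to convex composite problems whose smooth part has a Lipschitz $p$th derivative. It is known to converge as $O(1/k^{p+1})$ if the $k$th subproblem is solved with residual $c/k^s$ in function value, where $s=p+2$. We find the critical value of $s$, taking the worst case over all points that pass this test. For general convex problems it equals $2$, for every $p$. For uniformly convex objectives of degree $p+1$ it equals $(3p-1)/(2p)$, and we find the exact rate for all smaller positive $s$. We also compute the critical value under uniform convexity, or growth around a unique minimizer, of any degree $q\ge p+1$. The matching examples are constrained problems in dimension at most three.

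## 1. Introduction

### 1.1. Motivation

Accelerated Tensor Methods can be built from nested loops. An outer proximal scheme generates subproblems, a basic Tensor Method minimizes them, and a first-order routine computes the tensor steps. The routine at the bottom may converge only sublinearly, so its cost depends on the precision requested at the top.

Doikov and Nesterov (2020a) measure this precision by the residual $\zeta_k$ in the function value of the $k$th subproblem. Their Theorem 6 gives the rate $O(1/k^{p+1})$ for $\zeta_k=c/k^{p+2}$, a requirement that tightens with the order of the method. Yet their experiment with $p=2$ uses $\zeta_k=1/k$, and they report that high precision was unnecessary. This leads to our question: *how far can the exponent $p+2$ be lowered?*

The answer depends on the composite term. On their unconstrained test function, even a constant accuracy suffices. With a constraint, the choice $\zeta_k=1/k$ can lose the accelerated rate on a uniformly convex problem.

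### 1.2. Related Work

The accelerated Proximal Point method goes back to Güler (1992). Errors in the function value of first-order subproblems were analyzed by Schmidt et al. (2011), Salzo and Villa (2012), and Lin et al. (2015). Their estimates contain a sum of square roots of the weighted errors. For $p=1$, our Theorem 1 is an estimate of this known type. Devolder et al. (2014) proved that acceleration forces errors to accumulate in a different oracle model. Barré et al. (2020) compute worst cases of inexact proximal methods by semidefinite programming, and Yang et al. (2026) give a sharp summability condition for an inexact Halpern scheme.

Contracting proximal iterations were introduced in (Doikov and Nesterov, 2020b), with a test on subgradients. As in the method of Auslender and Teboulle (2006), they impose the constraints on the prox-centers. For the test on function values, the best result we know is that of Doikov and Nesterov (2020a). Its proof uses the summability of $\zeta_k^{1/(p+1)}$, so it extends to the exponents $s>p+1$. Doikov (2026) shows that one Newton step per subproblem suffices for $p=2$, using a strongly convex prox-function and a relative test on subgradients.

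Growth conditions were combined with errors by Pătraşcu and Irofti (2021) for the non-accelerated proximal method. Sebbouh et al. (2019) did so for unconstrained inertial dynamics in continuous time, obtaining faster rates under stronger restrictions on the errors. We keep the rate fixed and ask for the weakest restriction.

### 1.3. Contributions

Consider the rule $\zeta_k=c/k^s$. The *critical exponent* of a problem class is the infimum of those $s\ge0$ that guarantee the rate $O(1/k^{p+1})$ for every $c>0$, every problem in the class, and every choice of points passing the test.

- For general convex problems, the worst residual after $k$ iterations is of the order
$$\frac{L_p}{k^{p+1}}\Bigl(R^{p+1}+\Bigl(\sum_{i\le k}\sqrt{\zeta_i}\Bigr)^2\Bigr),$$
where $L_p$ is the Lipschitz constant and $R$ bounds the initial distance. This holds for every sequence of accuracies, up to factors depending on $p$ (Theorems 1 and 2). The critical exponent is $2$.

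- For growth of degree $q\ge p+1$ around a unique minimizer, the critical exponent is $\min\{2,\frac52-\frac{p+1}{q}\}$. For uniform convexity of degree $q\ge p+1$, it is $\min\{2,\frac52-\frac{2p+1}{2(q-1)}\}$. For $q<2p+2$, we also find the exact rates in an interval below these values (Theorems 3 and 4, Corollary 1).

- For $p\ge2$, residuals that are asymptotically negligible compared with the last progress in the objective do not preserve acceleration, even on uniformly convex problems (Corollary 2).

Our lower bounds concern this scheme and its stopping test. They do not assert that a particular subsolver returns the worst admissible points.

### 1.4. Contents

Section 2 fixes the notation. Section 3 recalls the scheme and treats general convex problems. Section 4 is devoted to growth and uniform convexity. The theorems are proved in the supplementary material.

## 2. Notation

We work in $\mathbb R^n$ with the standard Euclidean norm. The problem is
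$$\min_x\ \bigl\{F(x)=f(x)+\psi(x)\bigr\},\tag{1}$$
where $\psi$ is proper, closed and convex, and $f$ is convex and $p$ times differentiable. We assume that a minimizer $x^*$ exists, put $F^*=F(x^*)$, and are given a constant $L_p>0$ with
$$\|D^pf(x)-D^pf(y)\|\le L_p\|x-y\|,\qquad x,y\in\operatorname{dom}\psi.\tag{2}$$
For a starting point $x_0\in\operatorname{dom}\psi$, the prox-function and its Bregman divergence are
$$d(x)=\tfrac1{p+1}\|x-x_0\|^{p+1},\qquad \beta(u;v)=d(v)-d(u)-\langle\nabla d(u),v-u\rangle .$$

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. In Section 3 and its proofs, the constants depend only on $p$. Elsewhere they may also depend on the problem, $x_0$, $c$ and $s$, but never on iteration counters or window lengths.

## 3. Accelerated Scheme on Convex Problems

### 3.1. The Method and Its Potential

Let $A_k=k^{p+1}/L_p$ and $a_k=A_k-A_{k-1}$. The $k$th subproblem is to minimize
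$$h_k(v)=A_kf\Bigl(\frac{a_kv+A_{k-1}x_{k-1}}{A_k}\Bigr)+a_k\psi(v)+\beta(v_{k-1};v).$$
Denote its minimizer by $z_k$ and its optimal value by $h_k^*$. Since $h_k-d$ is convex,
$$h_k(v)\ge h_k^*+\beta(z_k;v).\tag{3}$$

> **Algorithm 1.** Accelerated Scheme (Doikov and Nesterov, 2020a, Algorithm 4)
>
> Set $v_0=x_0$. For $k=1,2,\dots$:
>
> 1. Take any $v_k$ with $h_k(v_k)-h_k^*\le\zeta_k$.
> 2. Set $x_k=(a_kv_k+A_{k-1}x_{k-1})/A_k$.

Any pair of sequences obtained in this way is called a *run*. Note that $A_kx_k=\sum_{i=1}^k a_iv_i$.

The uniform convexity of $d$ only gives $\|v_k-z_k\|\lesssim\zeta_k^{1/(p+1)}$. However, $d$ degenerates at the single point $x_0$, and its divergence is comparable to a squared distance in other coordinates. Put
$$\Phi(v)=\|v-x_0\|^{(p-1)/2}(v-x_0).$$
Equivalence (4) below is standard in the theory of $p$-Laplace equations (see Diening and Ettwein, 2008).

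**Lemma 1.** *For all $u,v,w$,*
$$\beta(u;v)\asymp\bigl(\|u-x_0\|+\|v-u\|\bigr)^{p-1}\|v-u\|^2\asymp\|\Phi(v)-\Phi(u)\|^2,\tag{4}$$
$$|\langle\nabla d(v)-\nabla d(u),w-v\rangle|\lesssim\sqrt{\beta(u;v)\beta(v;w)}+\beta(u;v).\tag{5}$$

**Proof.** For $\mu\ge0$, the map $x\mapsto\|x-x_0\|^\mu(x-x_0)$ has a symmetric Jacobian lying between $\|x-x_0\|^\mu I$ and $(1+\mu)\|x-x_0\|^\mu I$. Both $\nabla d$ and $\Phi$ are of this form.

Let $r=\|u-x_0\|$ and $\delta=\|v-u\|$. For $\tau\in[0,1]$, the distance from $u+\tau(v-u)$ to $x_0$ lies between $|r-\tau\delta|$ and $r+\delta$. By homogeneity and compactness,
$$\int_0^1(1-\tau)|r-\tau\delta|^\mu\,d\tau\gtrsim(r+\delta)^\mu .$$
Integration along the segment gives (4). In particular, $\beta(u;v)\asymp\beta(v;u)$.

The left side of (5) is at most $p(\|v-x_0\|+\delta)^{p-1}\delta\|w-v\|$. By (4), this is $\lesssim\sqrt{\beta(u;v)\beta(v;w)}$ if $\delta\le\|w-v\|$, and $\lesssim\beta(u;v)$ otherwise. $\square$

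Two consequences of (4) will be used often:
$$\beta(u;w)\lesssim\beta(u;v)+\beta(v;w),\qquad \beta\bigl(v;v+\tau(w-v)\bigr)\lesssim\tau^2\beta(v;w),\quad\tau\in[0,1].\tag{6}$$

Dividing $F$ by $L_p$ does not change the runs. Neither does adding constants, or moving a linear function from $f$ to $\psi$. Since $-\nabla f(x^*)\in\partial\psi(x^*)$, we may assume in all proofs of upper bounds that
$$L_p=1,\qquad x^*=0,\qquad f,\psi\ge0,\qquad f(0)=\psi(0)=0 .$$
Then $k^p\le a_k\le(p+1)k^p$. Define
$$K_k=\beta(v_k;0),\qquad B_k=\beta(v_{k-1};v_k),$$
$$E_k=A_kf(x_k)+K_k+\sum_{i=1}^k\bigl(a_i\psi(v_i)+B_i\bigr).$$
By Jensen's inequality, $A_kF(x_k)\le E_k$.

**Lemma 2.** *Every run satisfies*
$$E_k\le E_{k-1}+C\bigl(\sqrt{\zeta_kK_k}+\zeta_k\bigr),\qquad k\ge1.\tag{7}$$

**Proof.** By convexity of $f$, inequality (3) and the stopping test,
$$A_{k-1}f(x_{k-1})+K_{k-1}\ge h_k(0)\ge A_kf(x_k)+a_k\psi(v_k)+B_k-\zeta_k+\beta(z_k;0).$$
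The three-point identity reads
$$\beta(z_k;0)=K_k+\beta(z_k;v_k)-\langle\nabla d(v_k)-\nabla d(z_k),v_k\rangle .$$
Apply (5) to the last term, and note that $\beta(z_k;v_k)\le\zeta_k$ by (3). $\square$

### 3.2. The Worst Case for Arbitrary Accuracies

Denote $S_k=\sum_{i=1}^k\sqrt{\zeta_i}$.

**Theorem 1.** *For any accuracies $\zeta_k\ge0$, every run of Algorithm 1 satisfies*
$$F(x_k)-F^*\lesssim\frac{L_p\bigl(\|x_0-x^*\|^{p+1}+S_k^2\bigr)}{k^{p+1}},\qquad k\ge1.$$

This estimate is tight for every sequence of accuracies.

**Theorem 2.** *Fix $L_p>0$, $R>0$, $N\ge1$ and $\zeta_1,\dots,\zeta_N\ge0$. There is a one-dimensional problem (1), (2) with $|x_0-x^*|\le R$, and a run on it, such that*
$$F(x_N)-F^*\gtrsim\frac{L_p\bigl(R^{p+1}+S_N^2\bigr)}{N^{p+1}}.$$

From now on, we use the rule
$$\boxed{\ \zeta_k=\frac{c}{k^s}\ }\qquad c>0,\ s\ge0.\tag{8}$$
Any $s>2$ preserves the accelerated rate, whatever the order of the method. For $s=2$, the worst case acquires the factor $\log^2k$. For $s=1$, it is of the order $1/k^p$, the rate of the basic Tensor Method.

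## 4. Nondegenerate Problems

The problem in Theorem 2 depends on $N$ and is very flat. We now study a fixed problem that satisfies one of the following conditions with some $\sigma>0$.

**Assumption G** (growth of degree $q$). For all $x$ in a neighbourhood of $x^*$,
$$F(x)-F^*\ge\sigma\|x-x^*\|^q .$$

**Assumption U** (uniform convexity of degree $q$). For all $x,y\in\operatorname{dom}\psi$,
$$F(x)+F(y)-2F\bigl(\tfrac{x+y}2\bigr)\ge\sigma\|x-y\|^q .$$

Up to the value of $\sigma$, Assumption U is equivalent to the usual definition by subgradients. It implies Assumption G, and it concerns only the sum $f+\psi$.

### 4.1. Upper Bounds

For each assumption, define a threshold $s^*$ and a loss $\alpha(s)$:
$$\begin{aligned}
\text{G:}\quad & s^*=\frac52-\frac{p+1}{q}, & \alpha(s)&=\frac{2q}{3q-2}\,(s^*-s),\\
\text{U:}\quad & s^*=\frac52-\frac{2p+1}{2(q-1)},\qquad & \alpha(s)&=\frac{2(q-1)}{3q-4}\,(s^*-s).
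\end{aligned}\tag{9}$$
For $p+1\le q<2p+2$, we have $1\le s^*<2$ in both cases. Below the threshold, we consider the range
$$0<s<s^*,\qquad\alpha(s)<1-\frac s2 .\tag{10}$$
It contains all $s<s^*$ that are close enough to $s^*$.

**Theorem 3.** *Let Assumption G or U hold with $p+1\le q<2p+2$, and let the accuracies follow (8). If $s>s^*$, then every run satisfies*
$$F(x_k)-F^*\lesssim k^{-(p+1)}.$$
*If $s$ satisfies (10), then every run satisfies*
$$F(x_k)-F^*\lesssim k^{-(p+1)+\alpha(s)}.$$

By (7), an error does little harm while the prox-center is close to $x^*$. The proof shows that it is close on average. A prox-center that stays in one remote place pulls $x_k$ away from the solution, and one that moves quickly makes the terms $B_k$ large.

### 4.2. Lower Bounds

The simplest effect of a constraint is that errors cannot cancel.

**Example 1.** Let $p=1$, $L_1=1$ and $f(t)=t+t^2/2$, and let $\psi$ be the indicator of $[0,1]$. For $0<s<1$, take $x_0=1$ and $v_k=k^{-1-s}$. Since $f$ is increasing on $[0,1]$, we have $h_k^*\ge A_kf(A_{k-1}x_{k-1}/A_k)$. Hence
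$$h_k(v_k)-h_k^*\le 2a_kv_k+\tfrac12(v_k-v_{k-1})^2\lesssim k^{-s}.$$
On the other hand, $F(x_k)-F^*\ge x_k\ge v_k=k^{-1-s}$.

This example only rules out $s<1$. To go further, we take a feasible set shaped like a bowl and let the prox-centers circle along its wall. Small errors in phase with the rotation keep it going. Averaging the prox-centers cancels most of their horizontal displacement, but preserves their height above the solution.

**Theorem 4.** *Fix one of the Assumptions G and U, a degree $p+1\le q<2p+2$, an exponent $s$ satisfying (10), and $c,L_p>0$. There is a problem (1), (2) satisfying this assumption, and a run on it with accuracies (8), such that for all large $k$*
$$F(x_k)-F^*\gtrsim k^{-(p+1)+\alpha(s)}.$$
*The dimension is at most three, $\psi$ is the indicator of a compact convex set, and $x_0\ne x^*$.*

**Corollary 1.** *For every $q\ge p+1$, the critical exponent under Assumption G or U is $\min\{2,s^*\}$, with $s^*$ from (9). For the class of all problems (1), (2) it is $2$.*

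**Proof.** A run for some exponent is also a run for any smaller exponent. So for $q<2p+2$, the claim follows from Theorems 3 and 4. In the other cases, Theorem 1 bounds the critical exponent by $2$. The problems of Theorem 4 have bounded domains, so they also satisfy the same assumption with any larger degree. Their thresholds tend to $2$ as their degree tends to $2p+2$. $\square$

Consider the uniformly convex objectives of degree $p+1$, the class studied by Doikov and Nesterov (2020a). Here $s^*=\frac{3p-1}{2p}$ and $\alpha(s)=1-s/s^*$. Thus (10) holds for all $0<s<s^*$, and for these $s$ the exact worst-case rate is
$$k^{-p-\frac{2p}{3p-1}s}.$$
For $p=2$, the threshold is $5/4$, and the choice $\zeta_k=1/k$ gives $k^{-14/5}$.

For the basic Tensor Method, Doikov and Nesterov (2020a) tie the accuracy to the last progress in the objective. In the scale of $h_k$, this rule would read $\zeta_k=cA_k(F(x_{k-2})-F(x_{k-1}))$. Another natural policy is to reduce the residual of the warm start $v_{k-1}$ by a fixed factor. Our example passes both tests from some iteration on, whatever positive constants they use.

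**Corollary 2.** *Let $p\ge2$ and $0<\varepsilon<1$. There is a problem satisfying Assumption U with $q=p+1$, and a run on it with $F(x_k)-F^*\gtrsim k^{-p-\varepsilon}$, such that*
$$\frac{h_k(v_k)-h_k^*}{A_k\bigl(F(x_{k-2})-F(x_{k-1})\bigr)}\to0,\qquad\frac{h_k(v_k)-h_k^*}{h_k(v_{k-1})-h_k^*}\to0 .$$
*Both denominators are positive for large $k$.*

### 4.3. Problems without the Composite Term

For $q=p+1$, the loss in Theorem 4 is caused entirely by the composite term.

**Proposition 1.** *Let $\psi\equiv0$, and let Assumption G hold with $q=p+1$. Then every run with bounded accuracies $\zeta_k\le c$ satisfies $F(x_k)-F^*\lesssim k^{-(p+1)}$.*

For $p=2$, this covers the test function $|x^{(1)}|^3+\sum_{i\ge2}|x^{(i)}-x^{(i-1)}|^3$ from the experiment mentioned in Section 1.1. Indeed, this function is homogeneous of degree three and positive outside the origin.

**Table 1.** Critical exponents for the rule $\zeta_k=c/k^s$.

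| Problem class | Critical exponent | Value for $q=p+1$ |
|---|---|---|
| Convex composite | $2$ | |
| Growth of degree $q\ge p+1$ | $\min\{2,\frac52-\frac{p+1}q\}$ | $\frac32$ |
| Uniformly convex of degree $q\ge p+1$ | $\min\{2,\frac52-\frac{2p+1}{2(q-1)}\}$ | $\frac{3p-1}{2p}$ |
| $\psi\equiv0$, growth of degree $p+1$ | $0$ | $0$ |

We leave open the endpoint $s=s^*$ and the exact rates for $s<s^*$ outside the range (10). For $q<p+1$, Assumption G also holds with degree $p+1$, so $s>3/2$ suffices, but we do not determine the critical exponent.

# Supplementary Material

## A. Auxiliary Results

The upper and lower bounds of Section 4 use the same four exponents.

**Lemma 3.** *Let $p+1\le q<2p+2$, and let $s$ satisfy (10) or equal $s^*$. Put $\alpha=\alpha(s)$ and*
$$\nu=\frac{s-1+\alpha}2,\qquad\gamma=1-\frac s2-\alpha,\qquad\xi=1-\nu+\gamma,\qquad\chi=\frac{p+1-\alpha}q .$$
*Then*
$$\gamma>0,\qquad0\le\nu<\tfrac12,\qquad\gamma+\nu=\tfrac{1-\alpha}2<\chi,\qquad\gamma+2\nu=\tfrac s2,\tag{11}$$
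$$\xi=\chi\ \text{ in case G},\qquad q\xi=p+1+2\gamma\ \text{ in case U}.\tag{12}$$
*Moreover, $\nu>0$ except in case U with $p=1$, $q=2$.*

**Proof.** The two equalities in (11) follow from the definitions, and $\gamma>0$ follows from (10) or from $s^*<2$. Since $0\le\alpha<1$, we have $\chi>\frac{p+1-\alpha}{2p+2}\ge\frac{1-\alpha}2$. After the substitution $\xi=\frac52-s-\frac32\alpha$, equations (12) become the definitions of $\alpha(s)$ in (9).

Write $\alpha=\varkappa(s^*-s)$. Then
$$2\nu=(1-\varkappa)s+(\varkappa s^*-1).$$
Here $\varkappa\le1$, with equality only for $q=2$. The last bracket equals $\frac{2(q-p)}{3q-2}$ in case G, and $\frac{2(q-p-1)}{3q-4}$ in case U. This gives the claims on the sign of $\nu$. Finally, $\nu<\gamma+\nu\le\frac12$. $\square$

The next two lemmas concern an arbitrary run. Put
$$M_n=1+\max_{k\le n}E_k+\sum_{k\le n}\zeta_k .$$
Fix integers $1\le m\le N$, write $M=M_{3N}$, and let $\sum_i$ denote the sum over $N<i\le2N$. For such $i$, define
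$$\bar v_i=\frac{1}{A_{i+m}-A_i}\sum_{j=i+1}^{i+m}a_jv_j,\qquad\theta_i=1-\frac{A_i}{A_{i+m}} .$$
Then
$$x_{i+m}=x_i+\theta_i(\bar v_i-x_i),\qquad\frac m{i+m}\le\theta_i\le\frac{(p+1)m}{i+m}.\tag{13}$$

**Lemma 4.** *We have $\sum_i\beta(v_i;\bar v_i)\lesssim m^2M$.*

**Proof.** By convexity of $\beta(v_i;\cdot)$, equivalence (4) and the Cauchy–Schwarz inequality,
$$\beta(v_i;\bar v_i)\le\max_{i<j\le i+m}\beta(v_i;v_j)\lesssim\Bigl(\sum_{j=i+1}^{i+m}\|\Phi(v_j)-\Phi(v_{j-1})\|\Bigr)^2\lesssim m\sum_{j=i+1}^{i+m}B_j .$$
In the sum over $i$, each $B_j$ occurs at most $m$ times, and $j\le3N$. $\square$

**Lemma 5.** *Under Assumption U,*
$$\sum_i\|x_{i+m}-x_i\|^q\lesssim\frac{m^2M}{N^{p+1}}.$$

**Proof.** Let $y_i=\frac12(x_i+x_{i+m})$ and $W_i=a_i/\theta_i$. The weights $W_i$ increase with $i$, because $a_i$ increases and $\theta_i$ decreases. By (13), $W_i\asymp N^{p+1}/m$ and $W_i\le2(p+1)A_i$. We bound $\psi(y_i)$ and $f(y_i)$ from below.

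The point $x_{i+m}$ is a convex combination of $y_i$ and $\bar v_i$, in which $\bar v_i$ has weight $\theta_i/(2-\theta_i)\le\theta_i$. Since $\psi\ge0$,
$$\psi(y_i)\ge\psi(x_{i+m})-\theta_i\psi(\bar v_i).\tag{14}$$

Next, put $\epsilon=\frac1{(4p+5)m}$ and $w=v_i+\epsilon(\bar v_i-v_i)$. We have
$$a_i(\bar v_i-x_i)=2W_i(y_i-x_i),\qquad a_i(x_i-v_i)=A_{i-1}(x_{i-1}-x_i).$$
So the argument of $f$ in $h_i(w)$ equals
$$x_i+\frac{\epsilon}{A_i}\bigl[2W_i(y_i-x_i)+A_{i-1}(x_{i-1}-x_i)\bigr].$$
By the choice of $\epsilon$, this is a convex combination of $x_i$, $y_i$ and $x_{i-1}$. Also, $\psi(w)\le\psi(v_i)+\epsilon\psi(\bar v_i)$. Hence the inequality $h_i(v_i)\le h_i(w)+\zeta_i$ yields
$$2W_i\bigl(f(x_i)-f(y_i)\bigr)\le A_{i-1}\bigl(f(x_{i-1})-f(x_i)\bigr)+a_i\psi(\bar v_i)+\frac{\beta(v_{i-1};w)+\zeta_i}{\epsilon}.\tag{15}$$
By (6), $\beta(v_{i-1};w)\lesssim B_i+m^{-2}\beta(v_i;\bar v_i)$.

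Let $\ell_j=f(x_j)-\psi(x_j)$. Inserting (14) and (15) into Assumption U, we get
$$\begin{aligned}
\sigma W_i\|x_{i+m}-x_i\|^q\le{}&W_i(\ell_{i+m}-\ell_i)+A_{i-1}\bigl(f(x_{i-1})-f(x_i)\bigr)\\
&+3a_i\psi(\bar v_i)+Cm\bigl(B_i+\zeta_i+m^{-2}\beta(v_i;\bar v_i)\bigr).
\end{aligned}$$
We sum each of the four terms over $i$. For $N\le j\le3N$, both $|\ell_j|$ and $f(x_j)$ are at most $M/N^{p+1}$.

- The sum of $\ell_{i+m}-\ell_i$ over any interval of our indices is at most $2mM/N^{p+1}$. Since the weights increase, Abel summation bounds the first sum by $2mW_{2N}M/N^{p+1}\lesssim M$.
- In the same way, the second sum is at most $A_{2N}M/N^{p+1}\lesssim M$.
- Since $A_{i+m}-A_i\ge ma_i$, we have $a_i\psi(\bar v_i)\le\frac1m\sum_{j=i+1}^{i+m}a_j\psi(v_j)$. So the third sum is at most $3M$.
- The fourth sum is $\lesssim mM$ by Lemma 4.

The claim follows from $W_i\gtrsim N^{p+1}/m$. $\square$

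The last lemma describes the prox-centers of a spiral in the complex plane.

**Lemma 6.** *Let $0<\nu<\frac12$, $\gamma>0$, $\xi=1-\nu+\gamma$ and $\varphi(y)=y^{1-\nu}/(1-\nu)$. With $A_k=k^{p+1}$ and $w_0=0$, define for $k\ge1$*
$$w_k=k^{-\xi}e^{\mathrm i\varphi(k)},\qquad u_k=\frac{A_kw_k-A_{k-1}w_{k-1}}{a_k}.$$
*Then, as $k\to\infty$,*
$$|u_k|=\frac{k^{-\gamma}}{p+1}\bigl(1+O(k^{-\nu})\bigr),\qquad|u_k|-|u_{k-1}|=O(k^{-\gamma-1}),\tag{16}$$
$$u_k-u_{k-1}=-\frac{k^{-\gamma-\nu}}{p+1}e^{\mathrm i\varphi(k)}+O(k^{-\gamma-2\nu}).\tag{17}$$

**Proof.** For real $y\ge2$, let $Z(y)=y^{p+1-\xi}e^{\mathrm i\varphi(y)}$ and
$$\Delta(y)=Z(y)-Z(y-1),\qquad U(y)=\frac{\Delta(y)}{y^{p+1}-(y-1)^{p+1}},$$
so that $u_k=U(k)$. Differentiation gives
$$Z'=\Bigl(\mathrm iy^{-\nu}+\frac{p+1-\xi}y\Bigr)Z,\qquad Z''=\bigl(\mathrm iy^{-\nu}+O(1/y)\bigr)Z'.$$
Thus, on $[y-1,y]$, the function $Z'$ equals $Z'(y)(1+O(y^{-\nu}))$. Integrating $Z'$ and $Z''$ over this interval, we obtain
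$$\Delta=Z'\bigl(1+O(y^{-\nu})\bigr),\qquad\Delta'=\bigl(\mathrm iy^{-\nu}+O(1/y)\bigr)\Delta .$$
The denominator of $U$ is $(p+1)y^p(1+O(1/y))$, and its logarithmic derivative is $O(1/y)$. Since $1/y\le y^{-2\nu}$, it follows that
$$U=\frac{\mathrm i\,y^{-\gamma}}{p+1}e^{\mathrm i\varphi(y)}\bigl(1+O(y^{-\nu})\bigr),\qquad U'=\bigl(\mathrm iy^{-\nu}+O(1/y)\bigr)U .$$
The second relation gives $u_{k-1}=u_k\exp(-\mathrm ik^{-\nu}+O(1/k))$. Together with the first, this proves (16) and (17). $\square$

## B. Proof of Theorem 1

Since $K_k\le E_k$, inequality (7) is a quadratic inequality for $\sqrt{E_k}$. It gives
$$\sqrt{E_k}\le\sqrt{E_{k-1}}+(C+\sqrt C)\sqrt{\zeta_k}.$$
Hence $A_kF(x_k)\le E_k\lesssim E_0+S_k^2$, where $E_0=\|x_0-x^*\|^{p+1}/(p+1)$. $\square$

## C. Proof of Theorem 2

Let $L_p=1$ and $x_0=0$. It suffices to obtain the two terms of the bound on separate problems.

For the term with $R$, take $f=0$ and $\psi(x)=(R/2)^p|x-R|/A_N$. The exact steps are $v_k=\frac R2(A_k/A_N)^{1/p}$ for $k\le N$. So $x_N\le R/2$ and $F(x_N)\ge(R/2)^{p+1}/A_N$.

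Now let $S_N>0$. In both problems below, $x^*=0$ is a minimizer and $F^*=0$. By (4), there is $\epsilon=\epsilon(p)>0$ such that $|\Phi(u)-\Phi(v)|\le\epsilon\sqrt\zeta$ implies $\beta(u;v)\le\zeta/2$. Define
$$\hat v_k=(\epsilon S_k)^{2/(p+1)},\qquad\hat x_k=\frac1{A_k}\sum_{i=1}^ka_i\hat v_i,\qquad\rho=\hat v_N .$$
Both sequences are nondecreasing, and $\beta(\hat v_{k-1};\hat v_k)\le\zeta_k/2$. Since $\rho^{p+1}=\epsilon^2S_N^2$, we need a run with $F(x_N)\gtrsim\rho^{p+1}/A_N$.

*Case 1: $\hat x_N\ge\rho/2$.* Take $f=0$ and $\psi=d/A_N$. For $k\le N$ and $v_{k-1}\ge0$,
$$z_k=\Bigl(1+\frac{a_k}{A_N}\Bigr)^{-1/p}v_{k-1},\qquad h_k(v)-h_k^*=\Bigl(1+\frac{a_k}{A_N}\Bigr)\beta(z_k;v)\le2\beta(z_k;v).$$
So the equation $\Phi(v_k)=\Phi(z_k)+\epsilon\sqrt{\zeta_k}$ defines a run. We have $\Phi(z_k)\ge e^{-a_k/A_N}\Phi(v_{k-1})$, and therefore $\Phi(v_k)\ge\epsilon S_k/3$. Thus $v_k\ge\hat v_k/3$ and $x_N\ge\rho/6$, which gives the required bound.

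*Case 2: $\hat x_N<\rho/2$.* Here $N\ge2$ and $b=\hat x_{N-1}\in[0,\rho/2)$. Take $\psi=0$ and $f(x)=\mu(x-b)_+^{p+1}$, with a small constant $0<\mu\le1/(p+1)!$ depending only on $p$.

For $k<N$, we may take $v_k=\hat v_k$, because $f(\hat x_k)=0$ and $h_k\ge0$. At the last step, with $\mu'=(p+1)^{p+1}\mu$,
$$h_N(\rho)\le\zeta_N/2+\mu'\rho^{p+1}.$$
If $\zeta_N\ge2\mu'\rho^{p+1}$, take $v_N=\rho$. Otherwise take $v_N=z_N$, and note that $h_N(z_N)\le h_N(\rho)\le2\mu'\rho^{p+1}$. By (4), $h_N(v)\gtrsim|v-\hat v_{N-1}|^{p+1}$. So for small $\mu$, both $z_N$ and $\rho$ lie within $\rho/8$ of $\hat v_{N-1}$.

In either case $v_N\ge3\rho/4$. Hence $x_N-b=\frac{a_N}{A_N}(v_N-b)\ge\frac\rho{4N}$, and $F(x_N)\ge\mu(\rho/4)^{p+1}/A_N$. $\square$

## D. Proof of Theorem 3

By Section B, $M_n\lesssim n^2$ and the values $F(x_k)$ are bounded. By convexity, Assumption G makes every sublevel set bounded, and it extends to such a set with a smaller $\sigma$. Therefore, under either assumption,
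$$\|x_k\|^q\lesssim F(x_k),\qquad k\ge1.\tag{18}$$

Let $\bar s=\min\{s,s^*\}$, and take $\alpha,\nu,\gamma,\xi,\chi$ from Lemma 3 applied to $\bar s$. Thus $\alpha=0$ if $s>s^*$. It suffices to bound the nondecreasing sequence
$$\Lambda_n=\max_{1\le k\le n}M_k/k^\alpha\ \ge1 .$$

*Step 1: the averaged prox-centers.* Fix $N\ge1$, and put $m=\lceil N^\nu\rceil$ and $\Lambda=\Lambda_{3N}$. Then $M=M_{3N}\lesssim\Lambda N^\alpha$. By (18),
$$\|x_j\|\lesssim\Lambda^{1/q}N^{-\chi},\qquad N\le j\le3N.$$
We claim that
$$\Bigl(\frac1N\sum_i\|x_{i+m}-x_i\|^q\Bigr)^{1/q}\lesssim\Lambda^{1/q}N^{-\xi}.$$
In case G, this holds because $\xi=\chi$. In case U, it follows from Lemma 5, since (11) and (12) give $2\nu+\alpha-p-2=-q\xi$.

By (13), $\|\bar v_i\|\le\|x_i\|+\frac{3N}m\|x_{i+m}-x_i\|$. Using $\chi>\gamma$ and $1-\nu-\xi=-\gamma$, we conclude that
$$V:=\Bigl(\frac1N\sum_i\|\bar v_i\|^q\Bigr)^{1/q}\lesssim\Lambda^{1/q}N^{-\gamma}.$$

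*Step 2: the errors in one block.* By (4) and (6),
$$\sqrt{K_i}\lesssim\sqrt{\beta(v_i;\bar v_i)}+\|\bar v_i\|+\|\bar v_i\|^{(p+1)/2}.$$
Lemma 4 and the inequality between power means give
$$\frac1N\sum_i\sqrt{K_i}\lesssim m\sqrt{M/N}+V+V^{(p+1)/2}\lesssim\sqrt\Lambda\,N^{-\gamma}.$$
Here we used $\nu+\frac{\alpha-1}2=-\gamma<0$ and $q\ge p+1$.

Next, $1-\gamma-\frac s2=\alpha-\frac{s-\bar s}2$. Also, $1-s\le\alpha-(s-\bar s)$, because $\nu\ge0$. Hence
$$\sum_{N<i\le2N}\bigl(\sqrt{\zeta_iK_i}+\zeta_i\bigr)\lesssim\sqrt{\Lambda_{3N}}\;N^{\alpha-(s-\bar s)/2}.\tag{19}$$

*Step 3: summation.* The exponent in (19) equals $\alpha>0$ if $s<s^*$, and it is negative if $s>s^*$. Sum (19) over the powers of two $N<n$, and use (7). The remaining index $i=1$ contributes a constant. In both cases we get $M_n\lesssim n^\alpha\sqrt{\Lambda_{3n}}$. Thus, for some $C\ge1$,
$$\Lambda_n\le C\sqrt{\Lambda_{3n}},\qquad n\ge1 .$$
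Iterating $j$ times gives $\Lambda_n\le C^2(\Lambda_{3^jn})^{2^{-j}}$. Since $\Lambda_{3^jn}\lesssim9^jn^2$, letting $j\to\infty$ yields $\Lambda_n\le C^2$. $\square$

## E. Proof of Theorem 4

We may take $L_p=1$. For $b>0$, replace $f$ and $\psi$ by $b^{p+1}f(\cdot/b)$ and $b^{p+1}\psi(\cdot/b)$, and multiply all points by $b$. This preserves (2) and multiplies all residuals by $b^{p+1}$. So it suffices to find feasible points $v_k$ with $h_k(v_k)-h_k^*=O(k^{-s})$ as $k\to\infty$, and with the required lower bound on $F(x_k)-F^*$.

Case U with $p=1$, $q=2$ is Example 1, since there $s^*=1$ and $\alpha(s)=1-s$. In all other cases, Lemma 3 provides exponents with $0<\nu<\frac12$. Put
$$\hat q=\frac{p+1+2\gamma}{\xi},\qquad\kappa=\frac\chi\gamma>1 .$$
By (12), $\hat q=q$ in case U and $\hat q>q$ in case G. In particular, $\hat q\ge p+1$, and the inequality is strict if $p=1$.

*Step 1: the trajectory and the feasible set.* Write points of $\mathbb R^3$ as $x=(w,t)\in\mathbb C\times\mathbb R$. Let $x_0=(0,R)$, where $R\in(0,1)$ is chosen in Step 2, and let $\phi(w)=((p+1)|w|)^\kappa$. With $w_k$ and $u_k$ from Lemma 6, define for $k\ge1$
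$$\tau_k=\phi(u_k),\qquad t_k=\frac1{A_k}\sum_{j=1}^ka_j\tau_j,\qquad v_k=(u_k,\tau_k),\qquad x_k=(w_k,t_k).$$
These points satisfy step 2 of Algorithm 1. By (16) and $0<\chi<p+1$,
$$k^\chi\tau_k\to1,\qquad k^\chi t_k\to\frac{p+1}{p+1-\chi}>1.\tag{20}$$
Let $\psi$ be the indicator of the compact convex set
$$Q=\{(w,t):\ \phi(w)\le t\le T\},\qquad T=\max\{1,\sup\nolimits_k\tau_k\}.$$
It contains $0$, $x_0$, and all $v_k$ and $x_k$.

*Step 2: the objective.* Let $\vartheta=2\gamma/\xi$, and define $g_0$ on $[0,\infty)$ by $g_0(0)=0$ and
$$g_0'(r)=\frac{r^{\hat q-1}}{(p+1)^2}\Bigl(R^2+\frac{r^\vartheta}{(p+1)^2}\Bigr)^{(p-1)/2}.$$
Fix a smooth function $\eta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $g_1$ and $g_2$, with zero value and slope at the origin, by
$$g_1''(r)=\eta(r/R)\,g_0''(r),\qquad g_2''(r)=1-\eta(r/R).$$
For $\lambda>0$, put $g=g_1+\lambda g_2$. Then $g=g_0$ on $[0,R]$. Let
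$$f(w,t)=\begin{cases}g(|w|)+\lambda|t|^q&\text{in case U},\\[2pt] g(|w|)+\lambda|t|^q+\lambda\bigl(\|x\|-\sqrt2\,t\bigr)_+^q&\text{in case G}.\end{cases}$$
This function is convex and nonnegative, so $x^*=0$ and $F^*=0$.

We check (2). For $0<r\le2R$ and $1\le j\le p+1$, differentiation gives
$$|g_1^{(j)}(r)|\le Cr^{\hat q-j}(R^2+R^\vartheta)^{(p-1)/2},$$
with $C$ independent of $R$. For $r\ge2R$, the slope $g_1'$ is constant.

At $|w|=r>0$, the derivative of order $l\le p+1$ of the radial function $g_1(|w|)$ has norm at most $C\max_{1\le j\le l}r^{j-l}|g_1^{(j)}(r)|$. So its derivatives up to order $p$ extend continuously by zero to the origin, and the $p$th one is Lipschitz with constant at most
$$CR^{\hat q-p-1}(R^2+R^\vartheta)^{(p-1)/2}.$$
This tends to zero with $R$, because $\hat q>p+1$ or $p\ge2$. We fix $R$ so that it is at most $\frac12$.

The other terms of $f$ are proportional to $\lambda$. The function $g_2(|w|)$ is smooth. The remaining terms are positively homogeneous of degree $q\ge p+1$, with locally Lipschitz $p$th derivatives outside the origin. Hence all these terms have Lipschitz $p$th derivatives on $Q$. We fix $\lambda$ so small that (2) holds with $L_p=1$.

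In case G, the growth condition follows from $\sqrt2|t|+(\|x\|-\sqrt2t)_+\ge\|x\|$.

In case U, the Hessian of $g(|w|)$ has eigenvalues $g''(r)$ and $g'(r)/r$, where $r=|w|$. Both are $\gtrsim r^{q-2}$ on $(0,R]$, and both are positive and continuous for $r\ge R$. So $f-\sigma'(|w|^q+|t|^q)$ is convex on $Q$ for some $\sigma'>0$. Assumption U now follows from Clarkson's inequality
$$\Bigl|\frac{a+b}2\Bigr|^q+\Bigl|\frac{a-b}2\Bigr|^q\le\frac{|a|^q+|b|^q}2,\qquad a,b\in\mathbb C,\ q\ge2 .$$

In both cases, (20) gives $F(x_k)\ge\lambda t_k^q\gtrsim k^{-(p+1)+\alpha}$, which is the required lower bound.

*Step 3: the residuals.* Let $k$ be large, so that $|w_k|<R$. In case G we have $\xi=\chi$, so (20) gives $t_k>|w_k|$, and the last term of $f$ vanishes near $x_k$. In both cases, therefore,
$$\nabla f(x_k)=\bigl(g_0'(k^{-\xi})e^{\mathrm i\varphi(k)},\ \lambda qt_k^{q-1}\bigr).$$
Put $\mu_k=a_k\lambda qt_k^{q-1}$. Since $\phi(u_k)=\tau_k$, the vector $\mu_k(\nabla\phi(u_k),-1)$ is an outer normal to $Q$ at $v_k$. Define
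$$G_k=a_k\nabla f(x_k)+\mu_k(\nabla\phi(u_k),-1)+\nabla d(v_k)-\nabla d(v_{k-1}).$$
Then $h_k(v)\ge h_k(v_k)+\langle G_k,v-v_k\rangle+\beta(v_k;v)$ for all $v$. As $\|v_k-x_0\|\to R>0$, equivalence (4) gives $\beta(v_k;v)\gtrsim\|v-v_k\|^2$. Consequently,
$$h_k(v_k)-h_k^*\lesssim\|G_k\|^2 .$$

It remains to show that $\|G_k\|=O(k^{-s/2})$. Recall from (11) that
$$\tfrac s2=\gamma+2\nu=1-\alpha-\gamma<\gamma+1 .$$
Let $D_k=\|v_k-x_0\|^{p-1}$, so that $\nabla d(v_k)=D_k\,(u_k,\tau_k-R)$. Since $\kappa>1$, both $\tau_k$ and $D_k$ are Lipschitz functions of $|u_k|$ near zero. By (16), their increments are $O(k^{-\gamma-1})$.

In the $t$-component of $G_k$, the gradient of $f$ cancels with the normal vector. What is left is
$$D_k(\tau_k-R)-D_{k-1}(\tau_{k-1}-R)=O(k^{-\gamma-1}).$$
The $w$-component equals
$$\Bigl[a_kg_0'(k^{-\xi})e^{\mathrm i\varphi(k)}+D_k(u_k-u_{k-1})\Bigr]+(D_k-D_{k-1})u_{k-1}+\mu_k\nabla\phi(u_k).\tag{21}$$
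Its second term is $O(k^{-\gamma-1})$. The third has norm
$$\frac{\mu_k\kappa\tau_k}{|u_k|}\lesssim k^{p-q\chi+\gamma}=k^{\alpha-1+\gamma}=k^{-s/2}.$$

For the bracket, put $\hat D_k=\bigl(R^2+k^{-2\gamma}/(p+1)^2\bigr)^{(p-1)/2}$. By (16), (20) and $\chi>\nu$, we have $D_k=\hat D_k+O(k^{-\nu})$. So (17) gives
$$D_k(u_k-u_{k-1})=-\frac{\hat D_kk^{-\gamma-\nu}}{p+1}e^{\mathrm i\varphi(k)}+O(k^{-\gamma-2\nu}).$$
On the other hand, $\xi(\hat q-1)=p+\gamma+\nu$, and hence
$$a_kg_0'(k^{-\xi})=\frac{\hat D_kk^{-\gamma-\nu}}{p+1}\bigl(1+O(1/k)\bigr).$$
The leading terms cancel, so the bracket in (21) is $O(k^{-\gamma-2\nu})=O(k^{-s/2})$. $\square$

## F. Proof of Corollary 2

Take the run from Section E in case U, with $q=p+1$ and $s=\varepsilon s^*$. Then $\alpha=1-\varepsilon$, which gives the stated rate. The residuals are $O(k^{-s})=O(k^{\alpha-1-2\nu})$, and $\nu>0$. So it suffices to show that both denominators are $\gtrsim k^{\alpha-1}$ for large $k$.

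By (20),
$$t_{k-1}-t_k=\frac{a_k}{A_{k-1}}(t_k-\tau_k)\asymp k^{-\chi-1}.$$
Since $g(|w_k|)$ decreases,
$$F(x_{k-1})-F(x_k)\ge\lambda(t_{k-1}^q-t_k^q)\gtrsim k^{\alpha-p-2}.$$
This handles the first denominator.

For the second, (4) and (17) give $B_k\gtrsim|u_k-u_{k-1}|^2\asymp k^{\alpha-1}$. By (3) and (4),
$$B_k\lesssim\bigl(h_k(v_{k-1})-h_k^*\bigr)+\bigl(h_k(v_k)-h_k^*\bigr),$$
and the last bracket is $o(k^{\alpha-1})$. $\square$

## G. Proof of Proposition 1

Put $P_k=A_kf(x_k)$ and $H_k=P_k+K_k$. Since $\psi\equiv0$, inequality (7) gives
$$H_k+B_k\le H_{k-1}+C\bigl(\sqrt{H_k}+1\bigr).\tag{22}$$
By Theorem 1, the values $F(x_k)$ are bounded. Hence (18) holds, that is, $k\|x_k\|\lesssim P_k^{1/(p+1)}$.

It suffices to bound $H=H_n$ for those $n\ge3$ with $H_n=\max_{k\le n}H_k\ge1$. Adding (22) for $k=n-1$ and $k=n$, we get $B_{n-1}+B_n\lesssim\sqrt H$.

Let $k\in\{n-1,n\}$, $\epsilon=H^{-1/4}$ and $w=v_k-\epsilon\frac{A_k}{a_k}x_k$. Then
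$$\|w-v_k\|\lesssim\epsilon H^{1/(p+1)},\qquad\|v_k-x_0\|\lesssim H^{1/(p+1)},$$
so $\beta(v_k;w)\lesssim\epsilon^2H$ by (4). The argument of $f$ in $h_k(w)$ is $(1-\epsilon)x_k$. Therefore, the inequality $h_k(v_k)\le h_k(w)+c$ implies
$$\epsilon P_k\le\beta(v_{k-1};w)+c\lesssim B_k+\epsilon^2H+1\lesssim\sqrt H .$$
Thus $P_{n-1}+P_n\lesssim H^{3/4}$.

Finally, $\|v_n\|\le n(\|x_n\|+\|x_{n-1}\|)$, so $K_n\lesssim1+\|v_n\|^{p+1}\lesssim H^{3/4}$. We obtain $H=P_n+K_n\lesssim H^{3/4}$, and hence $H\lesssim1$. $\square$
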